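\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\mathcal{T}_w(\epsilon)}
\newcommand{\grep}{g^{\mathrm{rep}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\title{On the Signal-to-Noise Ratio of Unbiased Alpha Divergence Gradients:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geffner and Domke showed that unbiased gradient estimators for alpha-divergences can have a signal-to-noise ratio (SNR) that is exponentially small in the dimension. For Gaussians with arbitrary covariances, their proof evaluates the estimator's second moment entry by entry and then relaxes the result through matrix norm inequalities. We give a proof of the bound that needs neither step. By Cauchy--Schwarz, the second moment at $\alpha$ is bounded below in terms of the \emph{mean} at $2\alpha$, so only means have to be computed. The published bound has an inverted prefactor and is false as printed. We prove the corrected bound in a stronger form, with a prefactor below $4$ for all covariances. We also recover the exact SNR formulas, and find the best bound that depends only on $\alpha$ and the eigenvalues.
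\end{abstract}

\section{Introduction}

Variational inference fits a distribution $q_w$ to a target $p$ by minimizing a divergence with stochastic gradients. \citet{gd} explained why this is hard to do for an alpha-divergence with $\alpha\neq0$: the SNR of the standard unbiased estimators decays exponentially with the dimension $d$. They treat fully-factorized distributions and Gaussians with arbitrary covariances. The first case follows directly from independence. The work lies in the second, and that is the theorem whose proof we simplify.

The original proof has two stages. A nine-step calculation, based on four-index sums of Gaussian fourth moments, gives the SNR exactly. Four matrix norm inequalities then turn that formula into a bound. We know of no other proof. Later SNR analyses concern other estimators: \citet{dr} study importance weighted objectives as the number of samples grows, and \citet{andrade} studies a self-normalized estimator for factorized distributions.

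Our proof compares two values of $\alpha$. If $r=p/q_w$ is the importance weight, the doubly reparameterized estimators satisfy $g_{2\alpha}=r^\alpha g_\alpha$. One use of Cauchy--Schwarz then bounds the SNR of $g_\alpha$ by the SNR of the scalar $r^\alpha$, times a squared ratio of two normalized means (Section~\ref{sec:est}). For Gaussians, the first factor is the exponentially small one, and the second is less than $4$. The only integrals required are the normalizing constant and the covariance of a Gaussian.

The statement itself needs a correction. In the original proof some eigenvalues are used in place of their reciprocals, and the printed inequality has counterexamples in every dimension. Section~\ref{sec:snr} gives these, together with a theorem that implies the inequality obtained by repairing that proof and retains all the other assertions. Section~\ref{sec:disc} gives the exact formula, and with it the printed inequality for every spectrum for which it is valid. All proofs are in Appendix~\ref{app:proofs}, and none relies on a result of \citet{gd}.

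\section{Preliminaries}

\textbf{Alpha-divergences.} For $\alpha\notin\{0,1\}$, let
\[
D_\alpha(p\Vert q_w)=\frac{1}{\alpha(\alpha-1)}\,\E_{q_w}\!\left[\left(\frac{p(z)}{q_w(z)}\right)^{\alpha}-1\right].
\]
The remaining two values are defined by limits. In particular, $\alpha=0$ stands for $\mathrm{KL}(q_w\Vert p)$.

\textbf{Reparameterization.} Samples from $q_w$ are generated as $z=\T$ with $\epsilon\sim q_0$. From now on, expectations are over $\epsilon$, and we write
\[
r=\frac{p(\T)}{q_w(\T)}.
\]
As usual, densities are positive, the derivatives below exist, and the score $\nabla_w\log q_w(z)$ has mean zero.

\textbf{Signal-to-noise ratio.} When $0<\E\Vert X\Vert^2<\infty$, let
\[
\SNR[X]=\frac{\Vert\E X\Vert^2}{\E\Vert X\Vert^2}.
\]
Otherwise the SNR is undefined. Norms are Euclidean for vectors and Frobenius for matrices, and ``infinite variance'' means $\E\Vert X\Vert^2=\infty$. For a positive weight such as $r^\alpha$, the SNR is the relative effective sample size of importance sampling \citep{kong}.

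\section{Gradient Estimators}\label{sec:est}

We write $g_\alpha$ for the doubly reparameterized estimator of $\nabla_wD_\alpha$, introduced by \citet{gd} following \citet{tucker}. At $\alpha=0$ it is the ``sticking the landing'' estimator of \citet{roeder}:
\[
g_\alpha=-\frac1\alpha\nabla_w\left(\frac{p(\T)}{q_{\bar w}(\T)}\right)^{\alpha}\bigg|_{\bar w=w}\quad(\alpha\ne0),
\qquad
g_0=\nabla_w\log\frac{q_{\bar w}(\T)}{p(\T)}\bigg|_{\bar w=w}.
\]
The plain reparameterization estimator is $\grep_\alpha=\nabla_w r^\alpha/(\alpha^2-\alpha)$ for $\alpha\notin\{0,1\}$, with $\grep_0=-\nabla_w\log r$. By the chain rule,
\begin{equation}\label{eq:weight}
g_\alpha=r^\alpha g_0,\qquad \grep_\alpha=\frac{r^\alpha\,\grep_0}{1-\alpha}.
\end{equation}
Thus $\alpha$ enters through a scalar weight. This form is familiar, and the self-normalized estimator of \citet{andrade} is written in it. Define the normalized mean
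\[
m_t=\frac{\E\, g_t}{\E\, r^t},
\]
which is the mean of $g_0$ under the density proportional to $r^tq_0$.

\begin{lemma}\label{lem:double}
For any $p$ and $q_w$, if $\E\, r^{2\alpha}$ and $\E\Vert g_\alpha\Vert^2$ are finite and $m_{2\alpha}\ne0$, then
\[
\SNR[g_\alpha]\le\frac{\Vert m_\alpha\Vert^2}{\Vert m_{2\alpha}\Vert^2}\;\SNR[r^\alpha].
\]
\end{lemma}

In words, unless the normalized mean shrinks a great deal when $\alpha$ is doubled, the gradient cannot have a much better SNR than its weight. The proof bounds a second moment from below by correlating with another variable, which is the classical device behind the Cram\'er--Rao inequality. Choosing $r^\alpha$ as that variable makes the correlation another mean gradient.

\section{SNR Analysis}\label{sec:snr}

The Gaussian results are stated in terms of variance ratios $\lambda_1,\dots,\lambda_d>0$. We use the abbreviations
\[
u_i=1+\alpha(\lambda_i-1),\qquad v_i=1+2\alpha(\lambda_i-1)=2u_i-1 .
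\]
If $v_i>0$, then $u_i>1/2$, and we set
\[
f_i=\frac{\sqrt{v_i}}{u_i}=\left(1+\frac{\alpha^2(\lambda_i-1)^2}{v_i}\right)^{-1/2}.
\]
This is $f(\lambda_i,\alpha)$ in the notation of \citet{gd}. It is less than one unless $\alpha=0$ or $\lambda_i=1$.

\subsection{Fully-Factorized Distributions}

We include the factorized results for completeness. The independence argument behind them is the original one.

\begin{thm}[\citealp{gd}]\label{thm:fact}
Let $p=\prod_ip_i$ and $q_w=\prod_iq_{w_i}$, with $z_i=\mathcal T_{w_i}(\epsilon_i)$ for independent $\epsilon_i$, and let $r_i=p_i(z_i)/q_{w_i}(z_i)$. For either $g_\alpha$ or $\grep_\alpha$, let $G_j$ be its $j$-th component and $H_j$ the same estimator for the one-dimensional pair $(p_j,q_{w_j})$. Whenever $\SNR[G_j]$ is defined,
\[
\SNR[G_j]=\SNR[H_j]\prod_{i\ne j}\SNR[r_i^\alpha].
\]
The product equals one for $\alpha=0$. If $p_j=q_{w_j}$, then $G_j$ vanishes identically for $g_\alpha$, and its SNR, when defined, is zero for $\grep_\alpha$.
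\end{thm}

\begin{corollary}[\citealp{gd}]\label{cor:diag}
Let $p_i=\mathcal N(0,\sigma_{pi}^2)$ and $q_{w_i}=\mathcal N(0,\sigma_{qi}^2)$, with $w_i=\sigma_{qi}$, $z_i=\sigma_{qi}\epsilon_i$ and $\lambda_i=\sigma_{qi}^2/\sigma_{pi}^2$. If $\lambda_j\neq1$ and all $v_i>0$, the $j$-th component of $g_\alpha$ has SNR
\[
\frac{v_j}{3}f_j^3\prod_{i\ne j}f_i .
\]
If $\lambda_j=1$ it vanishes identically. If $\lambda_j\ne1$ and some $v_i\le0$, it has infinite variance.
\end{corollary}

\subsection{Gaussians with Arbitrary Covariances}

Let $p=\mathcal N(0,\Sigma_p)$ and $q_w=\mathcal N(0,\Sigma_q)$ have full-rank covariances. The parameter is a $d\times d$ matrix $w=S$ with $SS^\top=\Sigma_q$, and $\T=S\epsilon$ with $\epsilon\sim\mathcal N(0,I)$. The following is the main theorem.

\begin{thm}\label{thm:main}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_p^{-1}\Sigma_q$, and let $\alpha\in\mathbb R$. If $\Sigma_p\ne\Sigma_q$ and all $v_i>0$, then
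\begin{equation}\label{eq:main}
\SNR[g_\alpha]\le\kappa^2\prod_{i=1}^df_i,
\qquad\text{where}\quad \kappa=\max_i\frac{v_i}{u_i}<2,
\end{equation}
and for $\alpha=0$ the SNR equals $1/(d+2)$. In the remaining cases the SNR is undefined: $g_\alpha$ vanishes identically if $\Sigma_p=\Sigma_q$, and has infinite variance if some $v_i\le0$.
\end{thm}

For $\alpha\ne0$, each direction in which the covariances disagree costs a factor $f_i<1$. The prefactor can offset these losses by at most a factor of four, however ill-conditioned the covariances are.

\textbf{Example.} If $\alpha=0.4$ and $\Sigma_q=4\Sigma_p$, then $u_i=2.2$ and $v_i=3.4$. Eq.~\ref{eq:main} gives $\SNR[g_\alpha]\le2.4\times0.84^d$ for every $\Sigma_p$.

\subsection{Relation to the Published Bound}\label{sec:published}

The two inequalities in Section 4.2 of \citet{gd}, one for each sign of $\alpha$, both read
\begin{equation}\label{eq:printed}
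\SNR[g_\alpha]\le\left(\frac{u_{\min}}{v_{\max}}\right)^2\prod_{i=1}^df_i\qquad\text{(as printed)}.
\end{equation}
Their proof involves matrices $U$ and $V$ with eigenvalues $u_i$ and $v_i$. It takes the largest eigenvalue of $U^{-1}$ to be $u_{\min}$ instead of $1/u_{\min}$, and the smallest eigenvalue of $V^{-1}$ to be $v_{\max}$ instead of $1/v_{\max}$. With the reciprocals restored, it gives
\begin{equation}\label{eq:repaired}
\SNR[g_\alpha]\le\left(\frac{v_{\max}}{u_{\min}}\right)^2\prod_{i=1}^df_i\qquad\text{(corrected)}.
\end{equation}
Theorem~\ref{thm:main} implies eq.~\ref{eq:repaired}, because $\kappa\le v_{\max}/u_{\min}$. The original conclusion of exponential decay is unaffected.

\textbf{Example.} The correction cannot be avoided. Take $d=1$ and $(\alpha,\lambda_1)=(1/2,3)$ or $(-2,1/2)$, so that $u_1=2$ and $v_1=3$. By Corollary~\ref{cor:diag} the SNR is $\frac34f_1$, while eq.~\ref{eq:printed} would bound it by $\frac49f_1$.

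\section{Discussion}\label{sec:disc}

The exponential factor in Theorem~\ref{thm:main} is exactly $\SNR[r^\alpha]$. The collapse of the gradient's SNR is therefore the usual collapse of importance weights in high dimensions, and Lemma~\ref{lem:double} passes from one to the other without evaluating the gradient's variance.

\textbf{Exact result for Gaussians.} The bound no longer depends on the exact formula of \citet[Section 6]{gd}. That formula can still be obtained from the same Gaussian integral, by taking one derivative in a scalar parameter.

\begin{thm}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, suppose that $\Sigma_p\neq\Sigma_q$ and all $v_i>0$. Let
\begin{equation}\label{eq:matrices}
B=(\Sigma_p^{-1}-\Sigma_q^{-1})S,\qquad A=S^\top B,\qquad U=I+\alpha A,\qquad V=I+2\alpha A,
\end{equation}
and let $\tau=\tr(V^{-1})=\sum_k1/v_k$. Then
\begin{equation}\label{eq:exact}
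\SNR[g_\alpha]=\frac{\Vert BU^{-1}\Vert^2}{\tau\,\tr(BV^{-1}B^\top)+2\Vert BV^{-1}\Vert^2}\prod_{i=1}^df_i .
\end{equation}
Moreover, the fraction is a weighted average of the numbers
\[
\rho_i=\frac{v_i^2}{u_i^2(\tau v_i+2)},\qquad\lambda_i\neq1,
\]
and the largest of them is the best possible prefactor depending only on $\alpha$ and $\lambda_1,\dots,\lambda_d$.
\end{thm}

The last assertion addresses a question of \citet{gd}, who asked for tighter simple bounds. Since $\tau v_i+2\ge(d+2)v_i/v_{\max}$ and $v_i\le u_i^2$, it gives
\[
\SNR[g_\alpha]\le\frac{v_{\max}}{d+2}\prod_{i=1}^df_i .
\]

It also settles how much of eq.~\ref{eq:printed} is true. That inequality holds for all Gaussian pairs with given $\lambda_1,\dots,\lambda_d$ if and only if $\max_{\lambda_i\ne1}\rho_i\le(u_{\min}/v_{\max})^2$. In particular, it holds once $d+2\ge v_{\max}^3/u_{\min}^2$. It nevertheless has counterexamples for every $d\ge2$. Take $\alpha>0$, $\lambda_2=\dots=\lambda_d=1$, and $\lambda_1$ so large that $v_1\ge d+2$. The fraction in eq.~\ref{eq:exact} is then
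\[
\rho_1>\frac1{3+(d-1)v_1}\ge\frac1{v_1^2}=\left(\frac{u_{\min}}{v_{\max}}\right)^2 .
\]

\begin{thebibliography}{9}

\bibitem[Andrade(2026)]{andrade}
D.~Andrade. Annealed adaptive R\'enyi divergence for high-dimensional variational inference. arXiv:2612.19714, 2026.

\bibitem[Daudel and Roueff(2024)]{dr}
K.~Daudel and F.~Roueff. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

\bibitem[Domke(2019)]{domke}
J.~Domke. Provable gradient variance guarantees for black-box variational inference. In \emph{NeurIPS}, 2019.

\bibitem[Geffner and Domke(2021)]{gd}
T.~Geffner and J.~Domke. On the difficulty of unbiased alpha divergence minimization. In \emph{ICML}, PMLR 139:3650--3659, 2021. arXiv:2010.09541.

\bibitem[Isserlis(1918)]{isserlis}
L.~Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. \emph{Biometrika}, 12:134--139, 1918.

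\bibitem[Kong(1992)]{kong}
A.~Kong. A note on importance sampling using standardized weights. Technical Report 348, Department of Statistics, University of Chicago, 1992.

\bibitem[Roeder et~al.(2017)]{roeder}
G.~Roeder, Y.~Wu, and D.~Duvenaud. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. In \emph{NeurIPS}, 2017.

\bibitem[Tucker et~al.(2019)]{tucker}
G.~Tucker, D.~Lawson, S.~Gu, and C.~J. Maddison. Doubly reparameterized gradient estimators for Monte Carlo objectives. In \emph{ICLR}, 2019.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Appendix~\ref{app:main} is the whole proof of the main theorem. It uses nothing from the two subsections after it.

\subsection{Full-rank Gaussians}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
By eq.~\ref{eq:weight}, $g_{2\alpha}=r^\alpha g_\alpha$. Cauchy--Schwarz gives $\Vert\E g_{2\alpha}\Vert^2\le\E[r^{2\alpha}]\,\E\Vert g_\alpha\Vert^2$, that is,
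\[
\E\Vert g_\alpha\Vert^2\ge\E[r^{2\alpha}]\,\Vert m_{2\alpha}\Vert^2>0 .
\]
The numerator of the SNR is $\Vert\E g_\alpha\Vert^2=\E[r^\alpha]^2\,\Vert m_\alpha\Vert^2$. Dividing gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $B,A,U,V$ by eq.~\ref{eq:matrices}, and note that $B=0$ exactly when $\Sigma_p=\Sigma_q$. The matrix $A=S^\top\Sigma_p^{-1}S-I$ is symmetric and similar to $\Sigma_p^{-1}\Sigma_q-I$. So in a suitable orthonormal basis, $A$, $U$ and $V$ are diagonal with entries $\lambda_i-1$, $u_i$ and $v_i$. Up to an additive constant, $\log(q_w/p)(z)=\frac12z^\top(\Sigma_p^{-1}-\Sigma_q^{-1})z$, whose gradient in $z$ at $S\epsilon$ is $B\epsilon$. Hence, for a constant $c>0$,
\[
g_0=B\epsilon\epsilon^\top,\qquad r=c\,e^{-\epsilon^\top A\epsilon/2}.
\]

\emph{The bound.} If $I+tA$ is positive definite, then $r^tq_0$ is a multiple of the density of $\mathcal N(0,(I+tA)^{-1})$. Its normalizing constant and covariance give
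\begin{equation}\label{eq:tilt}
\E\, r^t=c^t\det(I+tA)^{-1/2},\qquad m_t=B(I+tA)^{-1}.
\end{equation}
Suppose that $B\ne0$ and all $v_i>0$. Taking $t=\alpha$ and $t=2\alpha$, we get
\begin{equation}\label{eq:two}
\SNR[r^\alpha]=\frac{\sqrt{\det V}}{\det U}=\prod_if_i,\qquad m_\alpha=m_{2\alpha}VU^{-1}.
\end{equation}
The symmetric matrix $VU^{-1}$ has eigenvalues $v_i/u_i=2-1/u_i\in(0,2)$, so $\Vert m_\alpha\Vert\le\kappa\Vert m_{2\alpha}\Vert$. Also, $m_{2\alpha}=BV^{-1}\ne0$, and $\E\Vert g_\alpha\Vert^2$ is finite because it is the integral of a polynomial against a Gaussian. Lemma~\ref{lem:double} now gives eq.~\ref{eq:main}.

\emph{The value at $\alpha=0$.} We use the standard identity $\E[\Vert\epsilon\Vert^2\epsilon\epsilon^\top]=(d+2)I$ \citep[see, e.g.,][]{domke}. It holds because the off-diagonal entries vanish by symmetry and each diagonal entry is $3+(d-1)$. Thus $\E\Vert g_0\Vert^2=\E[\Vert\epsilon\Vert^2\Vert B\epsilon\Vert^2]=(d+2)\Vert B\Vert^2$, while $\E g_0=B$.

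\emph{The undefined cases.} If $B=0$, then $g_\alpha=0$. If $v_i\le0$, then $\lambda_i\ne1$. Writing $x_k$ for the coordinates of $\epsilon$ in the basis above, we have
\[
\Vert S\Vert\,\Vert g_0\Vert\ge\Vert A\epsilon\epsilon^\top\Vert\ge|\lambda_i-1|\,x_i^2 .
\]
So $\E\Vert g_\alpha\Vert^2$ is at least a positive multiple of $\int x_i^4\,e^{-\sum_kv_kx_k^2/2}\,dx=\infty$.
\end{proof}

\subsection{Exact Result for Gaussians}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $s$ near zero, the Gaussian covariance formula reads
\[
(2\pi)^{-d/2}\int\epsilon\epsilon^\top e^{-\epsilon^\top(V+sI)\epsilon/2}\,d\epsilon=\det(V+sI)^{-1/2}\,(V+sI)^{-1}.
\]
Apply $-2\,d/ds$ at $s=0$, which Gaussian decay permits under the integral, and multiply by $c^{2\alpha}$. By eq.~\ref{eq:tilt},
\[
\E\big[r^{2\alpha}\Vert\epsilon\Vert^2\epsilon\epsilon^\top\big]=\E[r^{2\alpha}]\,\big(\tau V^{-1}+2V^{-2}\big).
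\]
(This is the usual generating function derivation of a case of the formula of \citet{isserlis}.) Multiplying by $B$ on the left and $B^\top$ on the right and taking traces gives
\[
\E\Vert g_\alpha\Vert^2=\E[r^{2\alpha}]\,\big(\tau\,\tr(BV^{-1}B^\top)+2\Vert BV^{-1}\Vert^2\big).
\]
Since $\E g_\alpha=\E[r^\alpha]\,BU^{-1}$, eq.~\ref{eq:exact} follows from eq.~\ref{eq:two}.

Next, let $e_1,\dots,e_d$ be the orthonormal eigenbasis of $A$, and put $b_i=\Vert Be_i\Vert^2=(\lambda_i-1)^2\Vert S^{-\top}e_i\Vert^2$. The fraction in eq.~\ref{eq:exact} equals
\[
\frac{\sum_ib_i/u_i^2}{\sum_ib_i(\tau v_i+2)/v_i^2}.
\]
This is the average of the $\rho_i$ with weights proportional to $b_i(\tau v_i+2)/v_i^2$, which vanish exactly when $\lambda_i=1$. For optimality, take $S=\mathrm{diag}(s_k)$ and $\Sigma_p=\mathrm{diag}(s_k^2/\lambda_k)$, so that $b_k=(\lambda_k-1)^2/s_k^2$. If $\lambda_i\ne1$, letting $s_i\to0$ leaves the eigenvalues unchanged and sends the average to $\rho_i$.
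\end{proof}

\subsection{Fully-factorized Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:fact}]
We have $r=\prod_ir_i$, and the $j$-th components of $g_0$ and $\grep_0$ involve only coordinate $j$. So eq.~\ref{eq:weight} gives
\begin{equation}\label{eq:product}
G_j=H_j\prod_{i\ne j}r_i^\alpha .
\end{equation}
The factors are independent. Their first and second moments therefore multiply, and so do their SNRs. If $p_j=q_{w_j}$, the function $\log(q_{w_j}/p_j)$ is zero, so the derivative through $z_j$ vanishes. Then $H_j=0$ for $g_\alpha$. For $\grep_\alpha$, $H_j$ is $(1-\alpha)^{-1}$ times the score, which has mean zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diag}]
With $d=1$, eq.~\ref{eq:two} gives $\SNR[r_i^\alpha]=f_i$ (this is trivial when $\lambda_i=1$), and eq.~\ref{eq:exact} gives $\SNR[H_j]=v_j^2f_j/(3u_j^2)=v_jf_j^3/3$. Substitute these in Theorem~\ref{thm:fact}. If $\lambda_j=1$, then $H_j=0$. Otherwise every factor in eq.~\ref{eq:product} has a positive second moment. For the $i$-th factor, that moment is a positive multiple of $\int e^{-v_ix^2/2}dx$ if $i\ne j$, and of $\int x^4e^{-v_ix^2/2}dx$ if $i=j$. Both integrals are infinite when $v_i\le0$.
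\end{proof}

\end{document}
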